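\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\T}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Large Sample Properties of Online Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data that arrive in batches call for treatment effect estimates that can be refreshed without returning to earlier records. Shi and Luo (2021) proposed such an estimator and stated that it is consistent and asymptotically normal, with the offline variance, even when no batch is large. In this paper, we give a short proof based on one exact identity. Evaluated at the current estimate, the identity leads to almost sure convergence. Evaluated at the true parameter, it leads to normality. The batch sizes are arbitrary, and we use no induction over batches, martingale limit theorem, or second derivative of the estimating function. We state our regularity conditions explicitly and verify them for the three standard estimators of the average treatment effect with logistic and linear working models. One condition is global, and we show that the theorem is false if it is replaced by the customary offline conditions.
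\end{abstract}

\section{Introduction}
Health plans and adverse event reporting systems accumulate records continuously, and a safety analysis has to keep pace with them. Refitting a model at every delivery is costly, and old records may no longer be accessible. Online methods therefore carry forward a few summary statistics. Examples include aggregated estimating equations \citep{LinXi}, cumulatively updated estimating equations \citep{Schifano}, and renewable estimation \citep{LuoSong}.

\citet{ShiLuo} brought renewable estimation to causal inference by updating the nuisance parameters and the treatment effect jointly; see also \citet{LRS}. Their main result is that the online estimator has the same normal limit as the estimator computed from all the data. We ask three questions: (i) how short can a complete proof be; (ii) what must be assumed when the first batch stays small; and (iii) do the estimators used in practice satisfy these assumptions? We begin with the existing arguments and then describe our contributions.

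\subsection{Large sample theory for online estimators}
Existing arguments are of three main kinds. The first limits the number of batches in terms of their size \citep{LinXi,Schifano}, which excludes an unending stream of small batches. The second, due to \citet{LuoSong}, compares the online and pooled estimating functions by Taylor expansion and passes consistency from batch to batch by induction. Such an induction starts from a consistent first estimate, which a batch of fixed size does not provide. Related online estimators have been studied for multiplicative regression \citep{Wang}, the generalized method of moments \citep{Leung}, and the lasso \citep{Gao}.

The third kind comes from stochastic approximation and does allow a poor start. The closest results concern stochastic Newton algorithms \citep{Bercu,Boyer}. Their proofs establish convergence by the almost supermartingale theorem of \citet{RS}, then derive almost sure rates, and finally apply a martingale central limit theorem. However, those algorithms take explicit steps, one observation at a time, with safeguards on the Hessian estimate. The update of \citet{ShiLuo} is implicit, so its errors are not martingale differences. Its matrix is not symmetric, and its steps need not be small.

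\subsection{Statistical contributions}
Our proof rests on a simple observation. The updates that cover the most recent fraction $\eps$ of the data, taken together, amount to one implicit step for the \emph{population} estimating equation, up to an error of order $\eps$. Away from the true parameter, such a step lowers a convex population loss. This cannot happen at times when the loss approaches its upper limit, and consistency follows. Normality then follows from the ordinary central limit theorem, because the remainder can be absorbed into the estimation error.

Our contributions are: (i) a proof of Theorems 2.1--2.3 of \citet{ShiLuo} in about two pages, for a fixed first batch and arbitrary batch sizes, using only classical facts about i.i.d.\ sums; (ii) stronger conclusions, namely almost sure convergence and a rate in the third theorem; and (iii) a verification of all hypotheses for logistic and linear working models, without truncation or a compact parameter space.

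One qualification is needed. \citet{ShiLuo} place their regularity conditions and proofs in an appendix that is absent from the version available to us. We keep their estimator, asymptotic regime and conclusions, but the regularity conditions are our own, and we cannot claim that theirs imply ours. Two of our three conditions are standard in offline M-estimation. The third describes the structure of stacked estimating equations, and we prove that it cannot simply be omitted.

Several ingredients are borrowed. The identity is an exact form of the telescoping that underlies \citet{LuoSong}. Averaging a recursion over short windows is the idea of the differential equation method \citep{Ljung,KC}, and descent along an implicit step is the basic property of the proximal point method \citep{Rockafellar}. What we add is the backward window, placed where the loss is nearly largest, which handles small and large batches at once.

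Section~\ref{sec:methods} presents the estimator, the identity and the theorems. Section~\ref{sec:app} applies them to common working models, and Section~\ref{sec:disc} concludes. The main proofs are in Sections~\ref{app:cons}--\ref{app:ee} of the appendix and do not rely on the sections after them.

\section{Methods}\label{sec:methods}
\subsection{Review of offline causal inference methods}
An observation $O=(Y,A,X\T)\T$ consists of an outcome, a binary treatment, and covariates that include an intercept. With potential outcomes $Y(0)$ and $Y(1)$, the average treatment effect (ATE) is $\Delta_0=\E[Y(1)-Y(0)]$. We work in the setting of \citet{ShiLuo}.

\begin{assumption}[Sampling]\label{a:iid}
The observations $O_1,O_2,\dots$ are i.i.d.\ copies of $O$.
\end{assumption}
\begin{assumption}[Identification]
Almost surely $Y=Y(A)$ and $0<\Pp(A=1\mid X)<1$. Given $X$, the pair $(Y(0),Y(1))$ is independent of $A$.
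\end{assumption}
\begin{assumption}[Working models]\label{a:models}
For known functions $e$ and $m$, we have $\Pp(A=1\mid X)=e(X;\alpha_0)$ and $\E[Y\mid A,X]=m(A,X;\beta_0)$.
\end{assumption}

Collect the nuisance parameters and $\Delta$, in that order, in $\theta\in\Theta\subset\R^d$, with true value $\theta_0$. The usual estimators solve $\sum_iU(O_i;\theta)=0$ for a stacked estimating function $U$ \citep{SB}. In the examples, $g$ and $h$ are chosen by the analyst, $e=e(X;\alpha)$, and $m_a=m(a,X;\beta)$.

\begin{example}[Inverse probability of treatment weighting]\label{ex:iptw}
Stack $g(X)(A-e)$ and $AY/e-(1-A)Y/(1-e)-\Delta$.
\end{example}
\begin{example}[G-computation]\label{ex:g}
Stack $h(A,X)(Y-m_A)$ and $m_1-m_0-\Delta$.
\end{example}
\begin{example}[Augmented weighting]\label{ex:aiptw}
Stack $g(X)(A-e)$, $h(A,X)(Y-m_A)$, and
\[
m_1-m_0+A(Y-m_1)/e-(1-A)(Y-m_0)/(1-e)-\Delta .
\]
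\end{example}

Write $S(O;\theta)=-\partial U(O;\theta)/\partial\theta\T$ and
\[
u(\theta)=\E\,U(O;\theta),\qquad \bS(\theta)=\E\,S(O;\theta),\qquad \mathbb{M}(\theta)=\E\,U(O;\theta)U(O;\theta)\T .
\]
The offline asymptotic variance is $\mathbb{V}(\theta_0)=\bS(\theta_0)^{-1}\mathbb{M}(\theta_0)\{\bS(\theta_0)^{-1}\}\T$.

\subsection{The online estimator and an exact identity}
Let $n_1,n_2,\dots$ be any positive integers, $N_b=n_1+\dots+n_b$, and $N_0=0$. Batch $b$ has index set $\D_b=\{N_{b-1}+1,\dots,N_b\}$. The online estimator $\tth_b$ is a root in $\Theta$ of
\begin{equation}\label{eq:online}
\tU_b(\theta)=\tS_{b-1}(\tth_{b-1}-\theta)+\sum_{i\in\D_b}U(O_i;\theta),
\qquad\text{where}\quad
\tS_b=\sum_{j\le b}\sum_{i\in\D_j}S(O_i;\tth_j).
\end{equation}
Here $\tS_0=0$, so $\tth_0$ plays no role. If there are several roots, any measurable choice is allowed.

For $i\in\D_j$, let $\vartheta_i=\tth_j$ be the point at which observation $i$ is linearized. The error of this linearization at $\theta$ is
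\begin{align}
r_i(\theta)&=U(O_i;\vartheta_i)+S(O_i;\vartheta_i)(\vartheta_i-\theta)-U(O_i;\theta)\notag\\
&=\int_0^1\bigl\{S(O_i;\vartheta_i)-S(O_i;\theta+t(\vartheta_i-\theta))\bigr\}(\vartheta_i-\theta)\,dt.\label{eq:rem}
\end{align}
Since $\tU_j(\tth_j)=0$, we have
\[
\tS_j(\tth_j-\theta)-\tS_{j-1}(\tth_{j-1}-\theta)=\sum_{i\in\D_j}\bigl\{U(O_i;\tth_j)+S(O_i;\tth_j)(\tth_j-\theta)\bigr\}.
\]
Summing over $j$ gives, for all $0\le s<b$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:id}
\tS_b(\tth_b-\theta)-\tS_s(\tth_s-\theta)=\sum_{N_s<i\le N_b}\bigl\{U(O_i;\theta)+r_i(\theta)\bigr\}.
\end{equation}
We take $\theta=\tth_b$ to prove consistency and $\theta=\theta_0$ to prove normality.

\subsection{Large sample properties of the online estimator}
Let $\B$ be the event that $\tth_b$ exists for every $b$ and the sequence is bounded. If $\Theta$ is compact, as is usual in this literature \citep[e.g.,][]{Wang}, then $\B$ just says that the estimator is defined. We assume $\Pp(\B)>0$ and take all stochastic limits under $\Pp(\cdot\mid\B)$, so they are unconditional when $\Pp(\B)=1$. Some such convention is necessary, since a logistic fit to a finite first batch fails to exist with positive probability.

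The following theorems assume Assumptions~\ref{a:iid}--\ref{a:models} and conditions (C1)--(C3) of Section~\ref{app:cond}. The sequence of batch sizes is fixed and $b\to\infty$.

\begin{theorem}\label{thm:cons}
The online estimator is strongly consistent: $\tth_b\to\theta_0$ almost surely.
\end{theorem}
\begin{remark}
The proof uses the data only through the uniform convergence of three pooled averages along the sample sizes $N_b$. Individual batches may therefore be unrepresentative, provided these averages have the population limits.
\end{remark}

\begin{theorem}\label{thm:norm}
The online estimator satisfies
\[
\sqrt{N_b}(\tth_b-\theta_0)=\bS(\theta_0)^{-1}\frac{1}{\sqrt{N_b}}\sum_{i\le N_b}U(O_i;\theta_0)+o_p(1)\overset{d}{\to}\mathcal{N}\{0,\mathbb{V}(\theta_0)\}.
\]
\end{theorem}
\begin{remark}
The last coordinate gives $\sqrt{N_b}(\widetilde\Delta_b-\Delta_0)\overset{d}{\to}\mathcal{N}(0,[\mathbb{V}(\theta_0)]_{d,d})$ for the ATE.
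\end{remark}

\begin{theorem}\label{thm:ee}
Let $U_b^\star(\theta)=\sum_{i\le N_b}U(O_i;\theta)$ be the offline estimating function. Then $U_b^\star(\tth_b)=o_p(\sqrt{N_b})$. In particular, $N_b^{-1}U_b^\star(\tth_b)\overset{p}{\to}0$.
\end{theorem}

\subsection{Role of the global condition}
Condition (C3) says, roughly, that the parameters can be estimated in stages, each of which minimizes a convex loss. It is used only to recover from a poor start. If the first batch is large, it is not needed.

\begin{proposition}\label{prop:local}
Assume only Assumption~\ref{a:iid}, (C1) and (C2). There is a $\delta>0$ such that Theorems~\ref{thm:cons}--\ref{thm:ee} hold with $\Theta$ replaced by $\{\theta:\|\theta-\theta_0\|\le\delta\}$. For this parameter space, $\Pp(\B)\to1$ as $n_1\to\infty$, uniformly in $n_2,n_3,\dots$.
\end{proposition}

On a general parameter space, smoothness and identifiability cannot take the place of (C3).

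\begin{proposition}\label{prop:counter}
There is an instance of Example~\ref{ex:g} satisfying Assumptions~\ref{a:iid}--\ref{a:models}, (C1) and (C2), with the following properties. The function $U$ has bounded $\theta$-derivatives of every positive order, $\theta_0$ is the only zero of $u$, $\mathbb{M}(\theta_0)$ is positive definite, and $\bS(\theta)+\bS(\theta)\T$ is positive definite uniformly in $\theta$. Yet for $N_b=2^b$, with positive probability, the online roots are unique, bounded, and bounded away from $\theta_0$.
\end{proposition}

\section{Application to logistic and linear working models}\label{sec:app}
Let $\sigma(t)=1/(1+e^{-t})$ and $Z=(X\T,AX\T)\T$. Take $e(X;\alpha)=\sigma(X\T\alpha)$ and $g(X)=X$. Take $h(A,X)=Z$, with $m(A,X;\beta)=Z\T\beta$ or, for a binary outcome, $m(A,X;\beta)=\sigma(Z\T\beta)$. Let $\Theta=\R^d$.

\begin{proposition}\label{prop:glm}
Suppose that Assumptions~\ref{a:iid}--\ref{a:models} hold, $\E XX\T$ is positive definite, $\E|Y|^3<\infty$, and $\E\exp(t\|X\|)<\infty$ for all $t$. Then Examples~\ref{ex:iptw}--\ref{ex:aiptw} satisfy (C1)--(C3). Up to a null set, $\B$ is the event that $\tth_1$ exists and $\tS_1$ is nonsingular, provided the procedure is started only in that case. All later roots are then unique.
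\end{proposition}

For these estimators, the three theorems thus require nothing of the stream beyond a nonsingular fit to the first batch, as \citet{ShiLuo} asserted. This covers the Gaussian design of their simulations, and later batches may contain a single observation.

\section{Discussion}\label{sec:disc}
The large sample theory of the online estimator reduces to identity~\eqref{eq:id}. Convexity brings the estimator to the true parameter, and continuity of the derivative then suffices for the offline limit law. We do not claim that (C3) is the weakest possible global condition. In particular, Proposition~\ref{prop:counter} uses growing batches, and we do not know whether the symmetry required in (C3) can be dropped when batch sizes are bounded.

\appendix
\section{Appendix}
\subsection{Regularity conditions}\label{app:cond}
The set $\Theta$ is closed and convex, with $\theta_0$ in its interior.
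\begin{itemize}
\item[(C1)] $u(\theta_0)=0$, $\E\|U(O;\theta_0)\|^2<\infty$, and $\bS(\theta_0)$ is nonsingular.
\item[(C2)] $U(O;\cdot)$ is continuously differentiable, and $\E\sup_{\theta\in K}\|S(O;\theta)\|<\infty$ for every compact $K\subset\Theta$.
\item[(C3)] The parameter splits into blocks $(\theta^{[1]},\dots,\theta^{[q]})$ with $\Theta=\Theta_1\times\dots\times\Theta_q$, and the corresponding block $U^{[k]}$ depends only on $\theta^{[1]},\dots,\theta^{[k]}$. Each diagonal block $\bS^{[kk]}(\theta)$ is symmetric, and
\[
\E\inf_{\theta\in K}v\T S^{[kk]}(O;\theta)v>0\quad\text{for all } v\ne0\text{ and all compact }K\subset\Theta .
\]
\end{itemize}
The ATE block meets (C3) automatically, since its diagonal entry is $1$.

We use three classical facts about i.i.d.\ observations.
\begin{itemize}
\item[(F1)] \emph{Uniform strong law} \citep{Jennrich}. If $\phi(O;t)$ is continuous in $t$ on a compact subset of Euclidean space and $\E\sup_t\|\phi(O;t)\|<\infty$, then almost surely $n^{-1}\sum_{i\le n}\phi(O_i;t)$ converges uniformly to the continuous function $\E\,\phi(O;t)$.
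\item[(F2)] \emph{Maximal inequality} \citep{HR}. If $W_n$ are the partial sums of centered i.i.d.\ variables with variance $\tau^2$, and $c_n>0$ is nonincreasing, then $\Pp(\max_{n\le N}c_n|W_n|\ge t)\le\tau^2t^{-2}\sum_{n\le N}c_n^2$.
\item[(F3)] \emph{Central limit theorem}. The i.i.d.\ central limit theorem remains valid, with the same limit, given any fixed event of positive probability \citep{Renyi}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
Intersect each $\Theta_k$ with a closed ball of integer radius about $\theta_0^{[k]}$. Every bounded sequence lies in one of the countably many resulting products, so we may assume that $\Theta$ is compact. Then
\[
L_i=\sup_{\theta\in\Theta}\|U(O_i;\theta)\|+2\sup_{\theta\in\Theta}\|S(O_i;\theta)\|
\]
is integrable. Fix a sample path in $\B$ on which (F1) holds for $L_i$, for $U(O_i;\theta)$, and for $\inf_\theta v\T S^{[kk]}(O_i;\theta)v$ with $\|v\|=1$. The rest of the proof is deterministic. The positive constants $c$ and $C$ may change from line to line but do not depend on $b$ or $\eps$.

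For large $b$ we have $\|\tS_b\|\le CN_b$ and, by (C3), $v\T\tS_b^{[kk]}v\ge cN_b\|v\|^2$. Thus $\tS_b/N_b$ is bounded and block triangular, and its diagonal blocks have bounded inverses. It follows that
\begin{equation}\label{eq:bounds}
\|\tS_b^{-1}\|\le C/N_b,\qquad v\T(\tS_b^{[kk]})^{-1}v\ge c\|v\|^2/N_b ,
\end{equation}
where the second bound is obtained by substituting $v=\tS_b^{[kk]}w$.

\paragraph{Step 1: the recent updates form one population step.}
Fix $\eps\in(0,1/2)$. Let $s=s(b)$ be the largest index with $N_s\le(1-\eps)N_b$, and put $\nu=N_b-N_s$. Then $s\to\infty$, $\nu\ge\eps N_b$, and $N_b-N_{s+1}<\eps N_b$. Batch $s+1$ may be large, but the estimate hardly moves after it. Indeed, by \eqref{eq:online} and \eqref{eq:bounds}, for large $b$ and $s<j\le b$,
\[
\|\tth_b-\tth_j\|\le\sum_{l=s+2}^b\|\tS_{l-1}^{-1}\|\sum_{i\in\D_l}L_i
\le\frac{C}{N_b}\bigl\{(N_b-N_{s+1})\E L_1+o(N_b)\bigr\}\le C\eps .
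\]
By \eqref{eq:rem}, $\|r_i(\tth_b)\|\le C\eps L_i$ for $N_s<i\le N_b$. Over this range, (F1) gives $\sum L_i=\nu\E L_1+o(\nu)$ and $\sum U(O_i;\tth_b)=\nu u(\tth_b)+o(\nu)$, because $N_b\le\nu/\eps$. Hence \eqref{eq:id} at $\theta=\tth_b$ yields, for large $b$,
\begin{equation}\label{eq:step}
\bigl\|\nu^{-1}\tS_s(\tth_b-\tth_s)-u(\tth_b)\bigr\|\le C\eps .
\end{equation}

\paragraph{Step 2: a population step lowers the loss.}
We take the $q$ blocks in order. Suppose that the blocks before the $k$th converge to their true values, and write $z_b=\tth_b^{[k]}$. By (C3), the map $z\mapsto-u^{[k]}(\theta_0^{[1]},\dots,\theta_0^{[k-1]},z)$ has a symmetric positive definite Jacobian on the convex set $\Theta_k$. It is therefore the gradient of a strictly convex function $f$. By (C1), $\theta_0^{[k]}$ is the only critical point and the only minimizer of $f$.

In block row $k$ of \eqref{eq:step}, the off-diagonal terms tend to zero, since $\|\tS_s\|/\nu\le C/\eps$ and the earlier blocks converge. Also $u^{[k]}(\tth_b)+\nabla f(z_b)\to0$ by uniform continuity. So, for large $b$,
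\[
z_s-z_b=\nu(\tS_s^{[kk]})^{-1}\{\nabla f(z_b)+\rho_b\},\qquad\|\rho_b\|\le C\eps .
\]
Convexity, \eqref{eq:bounds} and the boundedness of $\nabla f$ now give
\begin{equation}\label{eq:descent}
f(z_s)-f(z_b)\ge\nabla f(z_b)\T(z_s-z_b)\ge\frac{\nu}{N_s}\bigl\{c\|\nabla f(z_b)\|^2-C\eps\bigr\}.
\end{equation}
Choose a subsequence along which $z_b\to z_*$, where $f(z_*)=\limsup_bf(z_b)$. Suppose that $\nabla f(z_*)\ne0$, and take $\eps$ so small that $C\eps<c\|\nabla f(z_*)\|^2$. Since $\nu/N_s\ge\eps$, inequality \eqref{eq:descent} gives $\liminf f(z_{s(b)})>f(z_*)$ along the subsequence. As $s(b)\to\infty$, this contradicts the choice of $z_*$. Therefore $z_*=\theta_0^{[k]}$. It follows that $f(z_b)\to\min f$, and so $z_b\to\theta_0^{[k]}$. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
This proof uses only (C1), (C2) and almost sure convergence. Put $W_n=\sum_{i\le n}U(O_i;\theta_0)$ and $R_b=\sum_{i\le N_b}r_i(\theta_0)$. Identity \eqref{eq:id} with $s=0$ and $\theta=\theta_0$ reads
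\begin{equation}\label{eq:lin}
\tS_b(\tth_b-\theta_0)=W_{N_b}+R_b .
\end{equation}
Let $\omega_i(\delta)$ be the supremum of $\|S(O_i;\theta)-S(O_i;\theta')\|$ over $\theta,\theta'\in\Theta$ within distance $\delta$ of $\theta_0$, and put $w_i=\omega_i(\|\vartheta_i-\theta_0\|)$. Since $\vartheta_i\to\theta_0$, the strong law gives $\limsup n^{-1}\sum_{i\le n}w_i\le\E\,\omega_1(\delta)$ for every rational $\delta>0$. By dominated convergence, $\E\,\omega_1(\delta)\to0$ as $\delta\to0$. Thus $\sum_{i\le n}w_i=o(n)$ almost surely. In particular, $\tS_b/N_b\to\bS(\theta_0)$, and it remains to show that $R_b=o_p(\sqrt{N_b})$.

Define the nondecreasing sequences
\[
x_b=\max_{1\le j\le b}N_j^{3/4}\|\tth_j-\theta_0\|,\qquad y_b=\max_{1\le n\le N_b}n^{-1/4}\|W_n\| .
\]
Applying (F2) to each coordinate gives $y_b=O_p(N_b^{1/4})$. For $i\le N_b$ we have $\|\vartheta_i-\theta_0\|\le x_b\,i^{-3/4}$. By \eqref{eq:rem} and summation by parts, almost surely,
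\begin{equation}\label{eq:R}
\|R_b\|\le x_b\sum_{i\le N_b}w_i\,i^{-3/4}=x_b\,o(N_b^{1/4}).
\end{equation}
Substituting this in \eqref{eq:lin} shows that $N_b^{3/4}\|\tth_b-\theta_0\|\le Cy_b+x_b/2$ for all $b$ beyond some finite random $b_0$. Taking maxima gives $x_b\le\max(x_{b_0},\,Cy_b+x_b/2)$, and hence
\[
x_b\le x_{b_0}+2Cy_b=O_p(N_b^{1/4}).
\]
Now \eqref{eq:R} gives $R_b=o_p(\sqrt{N_b})$. The theorem follows from \eqref{eq:lin}, (F3) and Slutsky's lemma. \qed

\subsection{Proof of Theorem~\ref{thm:ee}}\label{app:ee}
Integrate the derivative of $U_b^\star$ along the segment from $\theta_0$ to $\tth_b$. By (F1) and consistency,
\[
U_b^\star(\tth_b)=W_{N_b}-N_b\{\bS(\theta_0)+o(1)\}(\tth_b-\theta_0),
\]
which is $o_p(\sqrt{N_b})$ by Theorem~\ref{thm:norm}. \qed

\subsection{Proof of Proposition~\ref{prop:local}}
Multiplying $U$ by $\bS(\theta_0)^{-1}$ does not change the estimator, so assume that $\bS(\theta_0)=I$. Choose $\delta$ so that the ball lies in $\Theta$ and $\E\,\omega_1(\delta)\le1/8$. If all the roots lie in the ball, then \eqref{eq:lin} gives
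\[
\|\tth_b-\theta_0\|\le o(1)+\frac1{N_b}\sum_{i\le N_b}\omega_i(\delta)\bigl(\|\tth_b-\theta_0\|+\|\vartheta_i-\theta_0\|\bigr)
\]
almost surely. The finite number $\limsup\|\tth_b-\theta_0\|$ is thus at most a quarter of itself, so it is zero. Sections~\ref{app:norm} and~\ref{app:ee} then apply unchanged.

For existence, suppose that $\tth_1,\dots,\tth_{b-1}$ and $\theta$ lie in the ball. Use \eqref{eq:lin} for the first $b-1$ batches and expand batch $b$ about $\theta_0$. With $n=N_b$, this gives
\[
\Bigl\|\theta-\theta_0+\frac{\tU_b(\theta)}{n}\Bigr\|\le\frac{\|W_n\|}{n}+\delta\Bigl\|I-\frac1n\sum_{i\le n}S(O_i;\theta_0)\Bigr\|+\frac{2\delta}{n}\sum_{i\le n}\omega_i(\delta).
\]
The right side does not involve the batching, and it converges almost surely to a limit of at most $\delta/4$. With probability tending to one as $n_1\to\infty$, it is at most $\delta$ for all $n\ge n_1$. On that event, at every step, $\theta\mapsto\theta+\tU_b(\theta)/N_b$ maps the ball into itself. Brouwer's fixed point theorem supplies a root. \qed

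\subsection{Proof of Proposition~\ref{prop:counter}}
We first record a formula valid in all three examples. Write $\theta=(\gamma,\Delta)$, let $\phi(O;\gamma)-\Delta$ be the last row of $U$, and let $\gamma_i$ be the nuisance part of $\vartheta_i$. Given $\widetilde\gamma_b$, the last row of \eqref{eq:online} has exactly one solution. By \eqref{eq:id} with $s=0$ and $\theta=\tth_b$, it is
\begin{equation}\label{eq:Delta}
\widetilde\Delta_b=\frac1{N_b}\sum_{i\le N_b}\bigl\{\phi(O_i;\gamma_i)+\nabla\phi(O_i;\gamma_i)\T(\widetilde\gamma_b-\gamma_i)\bigr\}.
\end{equation}
By (C1), (C2) and the strong law, $\widetilde\Delta_b$ is almost surely bounded whenever $\widetilde\gamma_b$ is.

\paragraph{The model.}
Identify $\R^2$ with $\mathbb{C}$. Choose $r\in(0,1/2)$ and a smooth function $\chi$ that equals $1$ on $[0,r]$, vanishes on $[1/2,\infty)$, and satisfies $|t\chi'(t)|\le1/10$. This is possible for small $r$ because $\int_0^{1/2}dt/t=\infty$. Define $F=(F_0,F_1)$ by
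\[
F(\beta)=(1-3\ii)\beta+5\ii\sum_{k=1}^4\chi(|\beta-\ii^k|)(\beta-\ii^k).
\]
The four summands have disjoint supports, and multiplication by $\ii$ is skew-symmetric. Hence $v\T F'(\beta)v\ge\|v\|^2/2$ everywhere, and $0$ is the only zero of $F$. Within distance $r$ of $\ii^k$,
\begin{equation}\label{eq:affine}
F(\beta)=(1-3\ii)\ii^k+J(\beta-\ii^k),
\end{equation}
where $J$ is multiplication by $1+2\ii$.

Let $A$ be Bernoulli$(1/2)$, and let $X'$ and $\xi$ be standard normal, all independent. Set $X=(1,X')\T$, $Y(a)=aX'+\xi$, $m(A,X;\beta)=F_A(\beta)+AX'$, and $h=\kappa(1-A,A)\T$. Then $\theta_0=0$, $\mathbb{M}(\theta_0)=\operatorname{diag}(\kappa^2/2,\kappa^2/2,1)$, and
\[
\bS(\theta)=\begin{pmatrix}\kappa F'(\beta)/2&0\\-\nabla(F_1-F_0)(\beta)\T&1\end{pmatrix}.
\]
Since $F'$ is bounded, the stated regularity properties hold for a large constant $\kappa$.

\paragraph{The cycle.}
Let $\bar\xi_b\in\R^2$ contain the means of $\xi$ in the two arms of batch $b$. With positive probability, the first batch has one subject in each arm and $|\bar\xi_1-F(\ii)|\le r$. Its unique root then satisfies $|\widetilde\beta_1-\ii|\le r$.

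Suppose that $|\widetilde\beta_j-\ii^j|\le r$ for all $j<b$. The equation for $\widetilde\beta_b$ is then
\[
Q_bJ(\beta-\widetilde\beta_{b-1})+F(\beta)=\bar\xi_b ,
\]
where the diagonal matrix $Q_b$ contains, for each arm, the ratio of its earlier count to its count in batch $b$. Note that $J(\ii^b-\ii^{b-1})=-(1-3\ii)\ii^b$. If $(Q_b,\bar\xi_b)=(I,0)$, then \eqref{eq:affine} gives the root
\[
\beta=\ii^b+(\widetilde\beta_{b-1}-\ii^{b-1})/2,
\]
which is within $r/2$ of $\ii^b$. By continuity, there is a root within $r$ of $\ii^b$ whenever $(Q_b,\bar\xi_b)$ lies in a small neighborhood of $(I,0)$ that does not depend on $b$. This root is unique, because the Jacobian of the left side then has a positive definite symmetric part everywhere.

Since $n_b=N_{b-1}$, it suffices that each batch $b\ge2$ have $\|\bar\xi_b\|\le\eta$ and a treated fraction within $\eta$ of $1/2$, for a small fixed $\eta$. These events are independent and have positive probabilities. By Chebyshev's inequality, they fail with probability $O(2^{-b})$. With positive probability they all occur, and then $|\widetilde\beta_b-\ii^b|\le r$ for every $b$. \qed

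\subsection{Proof of Proposition~\ref{prop:glm}}
On a compact parameter set, $\|U\|$ and $\|S\|$ are at most $C(1+|Y|)\exp(C\|X\|)$, which is square integrable by H\"older's inequality. Iterated expectations give $u(\theta_0)=0$. The diagonal blocks of $S$ are among
\[
\sigma'(X\T\alpha)XX\T,\qquad ZZ\T,\qquad\sigma'(Z\T\beta)ZZ\T,\qquad1 ,
\]
and $\E ZZ\T$ is positive definite by positivity of the propensity score. This proves (C1)--(C3).

Now suppose that $\tth_1$ exists and $\tS_1$ is nonsingular. Each nuisance block is updated separately. For $b\ge2$, its equation is the first-order condition of a strongly convex minimization, so it has exactly one root. By \eqref{eq:Delta}, it suffices to show that these roots are bounded. For a linear block $r_i=0$, so \eqref{eq:id} identifies the root with the pooled least squares estimator, which converges.

Consider a logistic block with regressors $x_i$, responses $y_i$ and parameter $\alpha$. From here on, $\tS_b$, $\vartheta_i$ and $U$ refer to this block. Put $\tau_i=1-2y_i$ and $\ell_i(\alpha)=\log\{1+\exp(\tau_ix_i\T\alpha)\}$, so that $U(O_i;\alpha)=-\nabla\ell_i(\alpha)$. We use the quadratic form familiar from recursive least squares \citep{LaiWei},
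\[
V_b=\eta_b\T\tS_b\eta_b,\qquad\eta_b=\widetilde\alpha_b-\alpha_0 .
\]
We show that $V_b=O(N_b)$ and that the smallest eigenvalue of $\tS_b$ is at least a positive multiple of $N_b$. Together these bound $\eta_b$.

\paragraph{Upper bound on $V_b$.}
Let $d_b=\widetilde\alpha_b-\widetilde\alpha_{b-1}$. Expanding the square and using \eqref{eq:online} gives, for $b\ge2$,
\[
V_b-V_{b-1}+d_b\T\tS_{b-1}d_b=\sum_{i\in\D_b}\bigl\{2\eta_b\T U(O_i;\widetilde\alpha_b)+\sigma'(x_i\T\widetilde\alpha_b)(x_i\T\eta_b)^2\bigr\}.
\]
By convexity, $\eta_b\T U(O_i;\widetilde\alpha_b)\le\ell_i(\alpha_0)-\ell_i(\widetilde\alpha_b)$. Also $\sigma'(t)(t-t_0)^2\le2+t_0^2$, because $\sigma'(t)\le\min(1/4,e^{-|t|})$. Let $\lambda>0$ be the smallest eigenvalue of $\tS_1$, and set $\vartheta_0=\vartheta_1$. Summing over batches and using the strong law, we find a path-dependent $C$ such that
\begin{equation}\label{eq:energy}
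V_b+\sum_{i\le N_b}c_i\le CN_b,\qquad c_i=2\ell_i(\vartheta_i)+\lambda\|\vartheta_i-\vartheta_{i-1}\|^2\ge0 .
\end{equation}

\paragraph{Lower bound on $\tS_b$.}
Ignoring the batches, cut the observations into consecutive groups of size $n_0$. Call a group $G$ \emph{good} if
\[
\max_{l\in G}\|x_l\|\le R\qquad\text{and}\qquad\max_{l\in G}\tau_lx_l\T v\ge\|v\|/R\quad\text{for all }v .
\]
Both signs of $\tau_1$ have positive probability given $x_1$, so $\E(\tau_1x_1\T v)_+>0$ on the unit sphere. By (F1), we can fix $n_0$ and then $R$ so that a group is good with probability $p>0$.

For large $b$, the first $N_b$ observations contain at least $pN_b/(2n_0)$ good groups. By \eqref{eq:energy}, at most $pN_b/(4n_0)$ of them have $\sum_{l\in G}c_l>M$, where $M=4n_0C/p$. In each remaining good group, the points $\vartheta_l$ are within $\sqrt{n_0M/\lambda}$ of one another, and $\tau_lx_l\T\vartheta_l\le\ell_l(\vartheta_l)\le M$. For every $i$ in such a group,
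\[
\|\vartheta_i\|/R\le\max_{l\in G}\tau_lx_l\T\vartheta_i\le M+R\sqrt{n_0M/\lambda}.
\]
Hence $\sigma'(x_i\T\vartheta_i)\ge c$ for a constant $c>0$, and the group contributes at least $c\|v\|^2/R^2$ to $v\T\tS_bv$. There are at least $pN_b/(4n_0)$ such groups, and all other contributions are nonnegative. This is the required lower bound. \qed

\end{document}
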